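# Sample-Size Thresholds for Partially Linear Additive Regression on Distribution Functions

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study partially linear additive functional regression when the functional predictor is a distribution function, seen only through $m$ independent draws from each of $n$ populations. We ask how large $m$ must be for root-$n$ inference on the scalar coefficients. We determine the minimax threshold under moment and identifiability conditions, assuming that the regression surface and the additive projection of the scalar predictors lie in a known smoothness class. The threshold is asymptotic to $\log n/\log\log n$ for the Gaussian kernel, and to an explicit multiple of $\log n$ for surfaces analytic in an ellipse. It has order $n^{1/(2s-1)}/\log n$ for Sobolev smoothness $s\ge1$. Above the threshold, a split-sample estimator has the same normal limit as with known curves. Below it, no estimator is uniformly root-$n$ consistent. In contrast, substituting empirical distribution functions into the usual estimator can fail whenever $m=o(\sqrt n)$.

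*Key words and phrases:* Distribution regression; Functional data; Measurement error; Minimax rate; RKHS.

## 1. Introduction

The continuously additive model of Müller et al. (2013) and McLean et al. (2014) lets a curve act nonlinearly on a scalar response. Wang and Ruppert (2015) obtained its prediction rate in a reproducing kernel Hilbert space (RKHS). Liu et al. (2022) added a vector $\mathbf Z\in\mathbb R^p$ of scalar predictors,

$$
Y=\int_0^1F_0(t,X(t))\,dt+\mathbf Z^\top\theta_0+\epsilon, \tag{1.1}
$$

and gave conditions under which penalized least squares is asymptotically normal for $\theta_0$.

Their application uses the Gaussian kernel, and its curve is of a special kind: $X$ is the distribution function of age in a population. For a country, this curve is nearly known. For a hospital, a school or a district, one may have only the ages of $m$ sampled individuals. The empirical curve then has error of order $m^{-1/2}$, and adjusting for it leaves some confounding in $\mathbf Z$. How many individuals must be sampled from each population to recover the inference available with known curves?

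Several lines of work bear on this question. Póczos et al. (2013), Szabó et al. (2016) and Bachoc et al. (2023) study prediction from sampled distributions. They use estimated distributions in place of the true ones, and their polynomial rates call for $m$ to grow as a power of $n$. For linear regression on estimated proportions, Battaglia et al. (2024) exhibit a bias of order $1/m$ and correct it when $\sqrt n/m$ is bounded. Bonhomme et al. (2024) allow $n=o(m^r)$ for any fixed $r$, in panel likelihood models with a finite-dimensional nuisance parameter per unit. In (1.1), each unit carries an unknown distribution, $F_0$ is nonparametric, and no likelihood is specified. We know of no earlier necessary condition on $m$, or subpolynomial sufficient condition, for this problem.

We give both, for balls in three smoothness classes containing $F_0$ and the additive projection of $\mathbf Z$. For the Gaussian kernel, $(1+\varepsilon)\log n/\log\log n$ individuals suffice, and $(1-\varepsilon)\log n/\log\log n$ do not. For analytic classes, the constant in the threshold changes form when the obstacle passes from identification to estimation. For Sobolev classes, we obtain the minimax rate for all $n$ and $m$.

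The estimator minimizes an unbiased version of a loss, as in corrected-score methods (Nakamura, 1990). Pairing unbiased polynomial estimation with moment matching goes back to Lepski et al. (1999) and Cai and Low (2011). The resolution $\{m\min(m,\log n)\}^{-1/2}$ in our Sobolev rate also governs the estimation of binomial mixing distributions (Tian et al., 2017; Vinayak et al., 2019). The main new step is a pair of regression models built on interlacing quadrature rules. It shows that, in the worst case, $m$ draws remove confounding only up to polynomial degree $m/2$, although every polynomial of degree $m$ has an unbiased estimator.

Section 2 develops the estimator, Section 3 gives the thresholds, and Section 4 discusses limitations. All proofs are in the Supplementary Material at the end.

We write $\mathcal AF(X)=\int_0^1F(t,X(t))dt$. The symbol $\|\cdot\|$ denotes the Euclidean, $L^2$ or operator norm, and $\|\cdot\|_{hs}$ the Hilbert–Schmidt norm. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$, the function space and the constant $C_0$ below. The Chebyshev polynomials on $[0,1]$ are $\phi_j(x)=\cos\{j\arccos(2x-1)\}$. They are orthogonal under the arcsine law $\nu$. Finally, for $u\in[0,1]$, let

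$$
h(u)=(1+u)\log(1+u)+(1-u)\log(1-u)=2\sup_{y\ge0}(uy-\log\cosh y).
$$

This function is increasing and strictly convex, with $u^2\le h(u)\le2u^2$ and $h(1)=2\log2$.

## 2. Profiled split-sample estimator

Let $(X_i,\mathbf Z_i,Y_i)$, $i\le n$, be independent copies from (1.1), where $X$ is the distribution function of a random law on $[0,1]$. Given these variables, $\xi_{i1},\ldots,\xi_{im}$ are drawn independently from $X_i$. We observe $Y_i$, $\mathbf Z_i$ and the draws. Unless stated otherwise, $n,m\ge2$.

Smoothness in $x$ is described by an RKHS $\mathcal G$ on $[0,1]$, to which we attach weights $w_j$.

- **Case 1 (Gaussian).** $\mathcal G$ has kernel $\exp\{-(x-x')^2/2\}$, and $w_j=(j!)^{-1/2}$.
- **Case 2 (analytic).** $\|\sum_jg_j\phi_j\|_{\mathcal G}^2=\sum_j\rho^{2j}g_j^2$ for some $\rho>1$, and $w_j=\rho^{-j}$. These functions are analytic inside the Bernstein ellipse with parameter $\rho$.
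- **Case 3 (Sobolev).** $\mathcal G$ is the $L^2$ Sobolev space of order $s\ge1$, and $w_j=(1+j)^{-s}$.

The surfaces belong to a Hilbert space $\mathcal H$ such that, for some fixed $f_*$ with $\int f_*=1$,

$$
\int_0^1\|F(t,\cdot)\|_{\mathcal G}^2dt\lesssim\|F\|_{\mathcal H}^2,
\qquad
\|f_*\otimes g\|_{\mathcal H}\lesssim\|g\|_{\mathcal G}. \tag{2.1}
$$

Here $(f_*\otimes g)(t,x)=f_*(t)g(x)$. Examples are the bivariate Gaussian RKHS of Liu et al. (2022), Sobolev spaces on the square, and $L^2([0,1];\mathcal G)$. The last imposes no smoothness in $t$.

Fix $C_0\ge16p^2$. We work under the following conditions.

**(A1)** $E[\epsilon|X]=0$, $E[\epsilon|\mathbf Z]=0$, $E[\epsilon^4|X]\le C_0$, and $\|\theta_0\|+\|F_0\|_{\mathcal H}\le C_0$.

**(A2)** $Z_l=\mathcal A\gamma_{0l}(X)+\eta_l$ for $l\le p$, where $\|\gamma_{0l}\|_{\mathcal H}\le C_0$ and $E[\eta_l\,\mathcal AF(X)]=0$ for every bounded measurable $F$.

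**(A3)** $E[\|\eta\|^4|X]\le C_0$, and $\Sigma_1=E[\eta\eta^\top]$ has smallest eigenvalue at least $1/C_0$.

Condition (A2) says that the additive projection of $\mathbf Z$ is smooth. It does not require $E[\mathbf Z|X]$ to be additive. Condition (A3) identifies $\theta_0$ when the curves are known. We also put $\Sigma_2=E[\epsilon^2\eta\eta^\top]$.

Split each sample into two halves of size $q=\lfloor m/2\rfloor$. Let $S_i^{(b)}(t)$ count the draws in half $b$ that do not exceed $t$. For $j\le q$, define $\tilde\phi_j(S)$ by replacing each power $x^r$ in $\phi_j(x)$ with $\binom Sr/\binom qr$. Then

$$
E[\tilde\phi_j(S_i^{(b)}(t))|X_i]=\phi_j(X_i(t)).
$$

For $F(t,x)=\sum_jf_j(t)\phi_j(x)$, set $\|F\|_w^2=\sum_j\|f_j\|^2/w_j^2$. Given $1\le k\le q+1$, we define $(\hat F,\hat\theta)$ by minimizing

$$
\frac1n\sum_{i=1}^n\prod_{b=1}^2\Big(Y_i-\mathbf Z_i^\top\theta-\sum_{j<k}\int_0^1f_j(t)\tilde\phi_j(S_i^{(b)}(t))dt\Big)+\lambda\|F\|_w^2 \tag{2.2}
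$$

over $\theta$ and $F=\sum_{j<k}f_j\otimes\phi_j$. The product is conditionally unbiased for the squared residual at the true curve. The criterion is quadratic, so its minimization reduces to a linear system in $2n+p$ unknowns. If it has no unique minimizer, we set both estimators to zero.

The truncation error and the cost of unbiased estimation are measured by

$$
\delta_k^2=\sum_{j\ge k}w_j^2,\qquad
V=\sum_{1\le j<k}w_j^2v_j,\qquad
\tau=\frac{\sqrt V+V}{\sqrt n},
$$

where $v_j=\min\{e^{8j^2/q}-1,\ (q+1)e^{qh(j/q)}\}$. Let $E^*$ denote expectation over a new curve $X^*$.

**Theorem 1.** *Assume (A1)–(A3) in any of Cases 1–3. There are constants $c,C$ with the following property. If $M\ge1$ and*

$$
\lambda=M(n^{-3/5}+\tau+\delta_k^2)\le c,
$$

*then, with probability at least $1-C/M$, criterion (2.2) has a unique minimizer, and*

$$
\Big\|\hat\theta-\theta_0-\Big(\sum_i\eta_i\eta_i^\top\Big)^{-1}\sum_i\eta_i\epsilon_i\Big\|\le C\lambda,
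\qquad
E^*\{\mathcal A(\hat F-F_0)(X^*)\}^2\le C\lambda .
$$

**Remark 1.** Our fourth-moment bounds are conditional, whereas those of Liu et al. (2022) are unconditional. We do not use their eigenvalue condition, their extra smoothness condition for normality, or their inequality

$$
E(\mathcal AF)^4\le C\{E(\mathcal AF)^2\}^2,\qquad F\in\mathcal H.
$$

Avoiding this inequality matters. The Gaussian RKHS is dense in $C([0,1]^2)$, so the inequality would extend to all continuous $F$. For continuous curves, concentrating $F$ near $t_0$ would extend it to $g(X(t_0))$, first for continuous $g$ and then for indicators. Each $X(t_0)$ could then take at most $C$ values.

## 3. Minimax rates and sample-size thresholds

Let $\mathcal R(n,m)$ be the infimum of the numbers $r$ for which some estimator satisfies $P(\|\hat\theta-\theta_0\|>r)\le1/4$ under every law obeying (A1)–(A3). For $\alpha>0$, put

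$$
u(\alpha)=\max\{u\in[0,1]:\alpha h(u)\le1\}.
$$

**Theorem 2.** *(a) In Case 1, with $k=\lfloor m/2\rfloor+1$,*

$$
n^{-1/2}+\frac{c^k}{k!}\ \lesssim\ \mathcal R(n,m)\ \lesssim\ n^{-1/2}+\frac1{k!}. \tag{3.1}
$$

*(b) In Case 2, if $m/\log n\to\alpha\in(0,\infty)$, then*

$$
\mathcal R(n,m)=n^{-\min\{1/2,\ \alpha u(\alpha)\log\rho\}+o(1)}.
$$

*If $\rho>2$, then $\mathcal R(n,m)\asymp n^{-1/2}+\rho^{-m}$ for all $n,m\ge2$.*

*(c) In Case 3, for all $n,m\ge2$,*

$$
\mathcal R(n,m)\asymp n^{-1/2}+\{m\min(m,\log n)\}^{-(s-1/2)}.
$$

These rates lead to the following thresholds. For $1<\rho<2$, let $u_\rho\in(0,1)$ solve $h(u)=2u\log\rho$.

| Class | Threshold $m^*$ |
|---|---|
| Gaussian | $\log n/\log\log n$ |
| Analytic, $\rho\ge2$ | $\log n/(2\log\rho)$ |
| Analytic, $1<\rho<2$ | $\log n/(2u_\rho\log\rho)$ |
| Sobolev, $s\ge1$ | $n^{1/(2s-1)}/\log n$ |

**Corollary 1.** *(a) Suppose that $\liminf m/m^*>1$ in Case 1 or 2, or that $m/m^*\to\infty$ in Case 3. Then (2.2) can be tuned, possibly after discarding some draws, so that under every fixed law obeying (A1)–(A3),*

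$$
\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}).
$$

*Both $\Sigma_1$ and $\Sigma_2$ can be estimated consistently.*

*(b) Suppose that $\limsup m/m^*<1$ in Case 1 or 2, or that $m/m^*\to0$ in Case 3. Then $\sqrt n\,\mathcal R(n,m)\to\infty$.*

The limit in (a) is the one Liu et al. (2022) obtain with known curves. For smooth classes, their estimator needs far larger samples when it is applied to empirical curves.

**Proposition 1.** *In each of Cases 1–3, with $p=1$, there is a law obeying (A1)–(A3) with the following property. Let $\tilde\theta$ be the least squares estimator with penalty $\lambda\|F\|_{\mathcal H}^2$, computed from the empirical distribution functions with any data-dependent $\lambda>0$. If $m=o(\sqrt n)$, then $P(\tilde\theta-\theta_0\ge c/m)\to1$.*

Half of the Gaussian threshold is due to not knowing the law of the curves.

**Proposition 2.** *In Case 1, suppose that $n$ additional independent copies of $X$ are observed exactly, without $Y$ or $\mathbf Z$. Then the minimax error over (A1)–(A3) satisfies (3.1) with $k=m+1$. The threshold for root-$n$ consistency becomes $\log n/(2\log\log n)$.*

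**Remark 2.** In Case 1, and in Case 2 with $\rho\ge2$, failure below the threshold is a failure of identification. Two models with different coefficients generate exactly the same observations. In the other cases, the threshold is larger because estimable polynomials of high degree have large variance. If $\mathcal G$ is instead the space of polynomials of degree at most $d\ge1$, the answer is exact: $m=2d$ gives root-$n$ consistency, and $m=2d-1$ does not always identify $\theta_0$.

**Remark 3.** The lower bounds in Cases 1 and 2 remain valid under the stronger condition $E[\epsilon|X,\mathbf Z]=0$. For $\mathcal H=L^2([0,1];\mathcal G)$, those in Cases 1 and 3 remain valid when every population has a smooth density between $1/2$ and $3/2$.

## 4. Conclusion

For smooth surfaces and smooth additive projections, inference on the linear part of (1.1) does not require accurate estimates of the individual distribution functions. With the Gaussian kernel, the required number of individuals grows more slowly than the logarithm of the number of populations.

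The thresholds are asymptotic and concern equal sample sizes and known smoothness. The prediction bound in Theorem 1 is not claimed to be optimal. The two sides of (3.1) differ by a factor exponential in $m$, which does not affect the leading term of the threshold. Our Sobolev lower bound uses the separate conditional means in (A1), as assumed by Liu et al. (2022). Whether $E[\epsilon|X,\mathbf Z]=0$ improves that rate remains open.

## Supplementary Material

### S1. Two facts about Chebyshev expansions

**Lemma 1.** *In Cases 1–3, $\|F\|_w\lesssim\|F\|_{\mathcal H}$. Consequently, dropping the terms $j\ge k$ changes $\mathcal AF(X)$ by at most $C\delta_k\|F\|_{\mathcal H}$, for every $X$.*

*Proof.* By (2.1), it suffices to show that $\sum_jg_j^2/w_j^2\lesssim\|g\|_{\mathcal G}^2$ for $g=\sum_jg_j\phi_j$. Case 2 is immediate.

In Case 1, the reproducing property gives $\sup|g^{(j)}|\le(2^jj!)^{1/2}\|g\|_{\mathcal G}$. For $j\ge1$, interpolation at the zeros of $\phi_j$ approximates $g$ by a polynomial of degree below $j$, with error at most $2\cdot4^{-j}\sup|g^{(j)}|/j!$. This polynomial is orthogonal to $\phi_j$. Hence $|g_j|\le4(8^jj!)^{-1/2}\|g\|_{\mathcal G}$, and also $|g_0|\le\|g\|_{\mathcal G}$.

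In Case 3, the $g_j$ are the cosine coefficients of $g(x(\omega))$, where $x(\omega)=(1+\cos\omega)/2$. For integer $s$, its $s$th derivative is $g^{(s)}(x(\omega))x'(\omega)^s$ plus bounded multiples of lower derivatives of $g$. The latter are bounded by Sobolev embedding. The former has $L^2$ norm $\lesssim\|g^{(s)}\|$ by a change of variable. Interpolation of Sobolev spaces covers real $s\ge1$.

The last assertion follows from $\sum_{j\ge k}\|f_j\|\le\delta_k\|F\|_w$. ∎

**Lemma 2.** *If $S\sim\mathrm{Bin}(q,x)$ and $1\le j\le q$, then $\operatorname{Var}\tilde\phi_j(S)\le v_j$.*

*Proof.* We may assume $0<x<1$. Put $\sigma^2=x(1-x)$ and write $\phi_j(x+\sigma z)=\sum_ra_rz^r$. Let $S=\sum_lB_l$, with independent Bernoulli variables $B_l$. An unbiased function of $S$ is unique, so

$$
\tilde\phi_j(S)=\sum_ra_r\binom qr^{-1}\sum_{|I|=r}\prod_{l\in I}\frac{B_l-x}{\sigma}.
$$

The products are orthonormal. Thus the variance equals $\sum_{r\ge1}a_r^2/\binom qr$.

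Write $2x-1=\cos\omega$ with $\omega\in(0,\pi)$, so that $2(x+\sigma z)-1=\cos\omega+z\sin\omega$. If $|z|=\sinh y$, this point lies in the ellipse with semiaxes $\cosh y$ and $\sinh y$. Indeed, its component in direction $\varphi$ is at most $(\cos^2\varphi+\sinh^2y)^{1/2}$, which is the support function of that ellipse. The standard Chebyshev polynomial of degree $j$ is bounded there by $e^{jy}$. Parseval's identity gives

$$
\sum_ra_r^2\sinh^{2r}y\le e^{2jy}. \tag{S.1}
$$

Taking $y=r/j$ yields $a_r^2\le(ej/r)^{2r}$. Since $\binom qr\ge(q/r)^r$, the $r$th term of the variance is at most $(8j^2/q)^r/r!$. This proves the first bound.

For the second, use $\binom qr^{-1}=(q+1)\int_0^1u^r(1-u)^{q-r}du$. At $u=\tanh^2y$, the integrand is $\sinh^{2r}y/\cosh^{2q}y$. By (S.1), the variance is at most

$$
(q+1)\sup_y\frac{e^{2jy}}{\cosh^{2q}y}=(q+1)e^{qh(j/q)}. \qquad∎
$$

### S2. Proof of Theorem 1

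Work in $(L^2[0,1])^k$, and set

$$
H=(f_j/w_j)_{j<k},\qquad U_i=(w_j\phi_j(X_i(\cdot)))_{j<k}.
$$

Then $\mathcal AF(X_i)=\langle H,U_i\rangle$, $\|F\|_w=\|H\|$ and $\|U_i\|\lesssim1$. Let $\tilde U_i^{(b)}$ be the unbiased version of $U_i$ from half $b$.

Put $W_i=(Y_i-\mathbf Z_i^\top\theta_0,\mathbf Z_i^\top)^\top$ and $\zeta_i=(\epsilon_i,\eta_i^\top)^\top$. By Lemma 1, for $v\in\mathbb R^{p+1}$,

$$
v^\top W_i=v^\top\zeta_i+\langle Gv,U_i\rangle+v^\top R_i.
$$

Here the linear map $G$ collects the truncated coefficients of $F_0$ and $\gamma_0$, with $\|G\|\lesssim1$, and $\|R_i\|\lesssim\delta_k$. Conditions (A1) and (A2), extended by dominated convergence, give $E[(v^\top\zeta)U]=0$, $E[\zeta R^\top]=0$ and $E[\eta\epsilon]=0$.

Define

$$
L(v,H)=\frac1n\sum_i\prod_{b=1}^2(v^\top W_i-\langle H,\tilde U_i^{(b)}\rangle),
\qquad J(v,H)=L(v,H)+\lambda\|H\|^2.
$$

Criterion (2.2) is $J((1,\theta_0-\theta),H)$. Let $L^\circ$ be $L$ with both estimates replaced by $U_i$.

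*Step 1: sampling within populations.* Let $\Xi_i=(W_i,-U_i)$ and $\tilde\Xi_i^{(b)}=(W_i,-\tilde U_i^{(b)})$. Then

$$
|L-L^\circ|\le\Delta(\|v\|^2+\|H\|^2),
\qquad
\Delta=\Big\|\frac1n\sum_i(\tilde\Xi_i^{(1)}\otimes\tilde\Xi_i^{(2)}-\Xi_i\otimes\Xi_i)\Big\|_{hs}. \tag{S.2}
$$

Given $(X_i,\mathbf Z_i,Y_i)$, the two estimates are independent and unbiased, and each has total variance at most $V$ by Lemma 2. Therefore

$$
E\Delta^2\le n^{-1}(2VE\|\Xi_1\|^2+V^2)\lesssim\tau^2.
$$

*Step 2: effective dimension.* Let $T=E[U\otimes U]$, $T_\lambda=T+\lambda I$ and $\mathcal N=\operatorname{tr}(TT_\lambda^{-1})$, as in Caponnetto and De Vito (2007). For any orthogonal projection $\Pi$,

$$
\mathcal N\le\operatorname{rank}\Pi+\lambda^{-1}E\|(I-\Pi)U\|^2.
$$

Since $X$ is monotone, $\phi_j(X(\cdot))$ has total variation at most $2j$. It is bounded by one, so its squared distance from the step functions on $d$ equal cells is at most $4j/d$.

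Keep the constants in coordinate $0$. Use $\lceil(j\lambda)^{-1/2}\rceil$ cells in coordinate $j$ for $1\le j\le\lambda^{-1/3}$, and discard the other coordinates. The rank is $O(\lambda^{-2/3})$. Because $w_j\lesssim1/(1+j)$, the squared error is $O(\lambda^{1/3})$. Thus

$$
\mathcal N\lesssim\lambda^{-2/3}\le n\lambda/M.
$$

Put $T_n=n^{-1}\sum U_i\otimes U_i$, $Bv=n^{-1}\sum(v^\top\zeta_i)U_i$ and $\Omega_n=n^{-1}\sum\zeta_i\zeta_i^\top$. Computing the variances of these averages gives

$$
E\|T_\lambda^{-1/2}(T_n-T)T_\lambda^{-1/2}\|_{hs}^2\lesssim\frac{\mathcal N}{n\lambda},
\qquad
E\|T_\lambda^{-1/2}B\|_{hs}^2\lesssim\frac{\mathcal N}{n},
$$

$$
E\Big\|\frac1n\sum_i\zeta_iR_i^\top\Big\|^2\lesssim\frac{\delta_k^2}{n},
\qquad
E\|\Omega_n-E\zeta\zeta^\top\|^2\lesssim\frac1n.
$$

By Markov's inequality, with probability at least $1-C/M$, we have $\Delta\le\lambda/2$, $-T_\lambda/8\preceq T_n-T\preceq T_\lambda/8$, and

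$$
\max\Big\{\|T_\lambda^{-1/2}B\|^2,\ \Big\|\frac1n\sum_i\zeta_iR_i^\top\Big\|,\ \|\Omega_n-E\zeta\zeta^\top\|^2\Big\}\le\lambda.
$$

We work on this event.

*Step 3: profiling.* With $D=H-Gv$,

$$
L^\circ=v^\top\Omega_nv+\frac2n\sum_i(v^\top\zeta_i)(v^\top R_i)-2\langle D,Bv\rangle+\frac1n\sum_i(v^\top R_i-\langle D,U_i\rangle)^2.
$$

The last term is at least $\frac12\langle D,T_nD\rangle-C\lambda\|v\|^2$. We also have

$$
(\lambda-\Delta)\|H\|^2\ge\tfrac\lambda4\|D\|^2-C\lambda\|v\|^2,
\qquad
\tfrac12T_n+\tfrac\lambda4I\succeq\tfrac3{16}T_\lambda,
$$

and $2|\langle D,Bv\rangle|\le\frac1{16}\|T_\lambda^{1/2}D\|^2+16\lambda\|v\|^2$. Together with (S.2), these give

$$
J(v,H)\ge v^\top\Omega_nv+\tfrac18\|T_\lambda^{1/2}D\|^2-C\lambda\|v\|^2.
$$

Setting $D=0$ in the expansion gives $J(v,Gv)\le v^\top\Omega_nv+C\lambda\|v\|^2$.

The lower bound at $v=0$ shows that $J$ is strongly convex in $H$. Its minimizer $\hat H_v$ is linear in $v$, and its minimum is $v^\top\hat\Omega v$ for a symmetric matrix $\hat\Omega$. The two bounds imply

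$$
\|\hat\Omega-\Omega_n\|\lesssim\lambda,
\qquad
\|T_\lambda^{1/2}(\hat H_v-Gv)\|^2\lesssim\lambda\|v\|^2. \tag{S.3}
$$

Partition these matrices according to $(\epsilon,\eta)$. For $\lambda\le c$, both lower right blocks have eigenvalues bounded away from zero. Hence the minimizer of (2.2) is unique, and

$$
\hat\theta-\theta_0=\hat\Omega_{22}^{-1}\hat\Omega_{21}=\Omega_{n,22}^{-1}\Omega_{n,21}+O(\lambda).
$$

This is the first assertion. Since $E[\eta\epsilon]=0$, it also gives $\|\hat\theta-\theta_0\|^2\lesssim\lambda$.

For $\hat v=(1,\theta_0-\hat\theta)$, the prediction error is at most a constant times

$$
\|T^{1/2}(\hat H_{\hat v}-G\hat v)\|^2+\|\hat\theta-\theta_0\|^2+\delta_k^2\lesssim\lambda. \qquad∎
$$

### S3. Upper bounds in Theorem 2

Apply Theorem 1 with a large fixed $M$, and Chebyshev's inequality to $\sum\eta_i\epsilon_i$. If $\lambda>c$, use the estimator zero instead. In either case,

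$$
\mathcal R(n,m)\lesssim n^{-1/2}(1+V)+\delta_k^2. \tag{S.4}
$$

*Case 1.* Take $k=q+1$. Then $\delta_k^2\lesssim1/k!$ and

$$
V\le\sum_j\frac{8j^2e^{8j}}{q\,j!}\lesssim\frac1m.
$$

*Case 2.* Let $\varepsilon=\min\{1,(\log\rho)/8\}$. For $j\le\varepsilon q$, we have $w_j^2v_j\le(8j^2/q)\rho^{-j}$, so these terms contribute $O(1/m)$ to $V$. For the others,

$$
w_j^2v_j\le(q+1)e^{\ell(j)},\qquad \ell(j)=qh(j/q)-2j\log\rho.
$$

The function $\ell$ is convex and $\ell(\varepsilon q)\le-cq$. It therefore suffices to bound $\ell$ at the upper end of the range.

If $\rho>2$, take $k=q+1$. Since $\ell(q)=-2q\log(\rho/2)$, we obtain $V\lesssim1/m$ and $\delta_k^2\lesssim\rho^{-m}$.

For general $\rho$, put $u=u(m/\log n)$ and take $k=\lfloor uq\rfloor+1$. Then $\ell(uq)\le\frac12\log n-2uq\log\rho$, and hence

$$
V\lesssim m^{-1}+m^2\sqrt n\,\rho^{-um},
\qquad
\delta_k^2\lesssim\rho^{-um}. \tag{S.5}
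$$

The upper bound follows from (S.4) and the continuity of $u(\cdot)$.

*Case 3.* Take

$$
k=1+\min\Big\{q,\Big\lfloor\Big(\frac{q\log n}{256s}\Big)^{1/2}\Big\rfloor\Big\}.
$$

Then $k^2\asymp m\min(m,\log n)$ and $\delta_k^2\asymp k^{1-2s}$. We have $v_j\lesssim j^2/q$ for $j\le\sqrt q$, and $v_j\le n^{1/(32s)}$ for all $j<k$. Since $w_j\le1/j$,

$$
V\lesssim n^{1/(32s)}m^{-1/2}.
$$

If $m>n^{1/(8s)}$, this gives $V\lesssim m^{-1/4}$. Otherwise, $V/\sqrt n\lesssim n^{-1/4}\le m^{-2s}\lesssim\delta_k^2$. In both cases, (S.4) gives the stated bound. ∎

### S4. Lower bounds in Theorem 2

We may take $p=1$, because independent random signs with coefficient zero can be appended to $Z$. If two models have observation laws at total variation distance below $1/2$, then $\mathcal R$ is at least half the distance between their coefficients.

The bound $\mathcal R\gtrsim n^{-1/2}$ follows from the parametric submodel with fixed $X$, a symmetric sign $Z$, and a sign $Y$ with $E[Y|Z]=\theta Z$.

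For the other terms, let $X_x$ be the distribution function with mass $x$ at zero and mass $1-x$ at one. Then $\mathcal A(f_*\otimes\psi)(X_x)=\psi(x)$, and the sample reduces to $S\sim\mathrm{Bin}(m,x)$. Write $Q_\pi$ for the law of $S$ when $x\sim\pi$.

**Lemma 3.** *Suppose that $\pi$ and $\pi'$ have the same moments of all orders below $d\ge1$. If $d>m$, then $Q_\pi=Q_{\pi'}$. Otherwise,*

$$
\mathrm{TV}(Q_\pi,Q_{\pi'})\le2m\,e^{-mh(d/m)/2}.
$$

*Proof.* For $|g|\le1$, consider the polynomial $\sum_ig(i)\binom miz^i(1-z)^{m-i}$, of degree at most $m$. It is bounded by $\cosh^my$ on the ellipse $|z|+|1-z|=\cosh y$. By Cauchy's estimate, its $l$th Chebyshev coefficient has modulus at most

$$
2\inf_ye^{-ly}\cosh^my=2e^{-mh(l/m)/2}.
$$

Only the terms $d\le l\le m$ contribute to its integral against $\pi-\pi'$, and $|\int\phi_l\,d(\pi-\pi')|\le2$. ∎

**Lemma 4.** *Let $\pi_0,\pi_1$ be probability measures on $[0,1]$ with disjoint finite supports. Let $\psi$ vanish on the support of $\pi_0$, with $\|\psi\|_{\mathcal G}\le c$. Put*

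$$
\kappa=\int\psi^2d\pi_1,\qquad\vartheta=-\frac{\kappa}{1-2\kappa}.
$$

*There are models $P$ and $P'$ obeying (A1)–(A3), with coefficients $0$ and $\vartheta$, in which $Y,Z\in\{-1,1\}$ and*

$$
(P'-P)(y,z,S)=\frac{1+\vartheta yz}{8}(Q_{\pi_0}-Q_{\pi_1})(S),
\qquad
P(y,z,S)\ge\frac18Q_{\pi_1}(S). \tag{S.6}
$$

*If $\psi^2$ is constant on the support of $\pi_1$, both models satisfy $E[\epsilon|X,Z]=0$.*

*Proof.* Choose $c$ so that $|\psi|\le1/8$ and $\|f_*\otimes\psi\|_{\mathcal H}\le1$. Under $P$, draw $x\sim\pi_1$ and let $Y,Z$ be conditionally independent signs with mean $\psi(x)$. This model has $\theta_0=0$ and $F_0=\gamma_0=f_*\otimes\psi$.

Under $P'$, draw $x\sim(\pi_0+\pi_1)/2$. Give $(y,z)$ the conditional probability

$$
\begin{cases}
\frac14(1+\vartheta yz),&x\in\operatorname{supp}\pi_0,\\[2pt]
\frac14\{1+2(y+z)\psi(x)+yz(2\psi(x)^2-\vartheta)\},&x\in\operatorname{supp}\pi_1.
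\end{cases}
$$

These numbers are positive because $|\vartheta|\le1/62$. Subtracting the two laws gives the identity in (S.6), and $|\psi|\le1/8$ gives the inequality.

Under $P'$, both $Y$ and $Z$ have conditional mean $2\psi(x)$. Take $\theta_0=\vartheta$, $\gamma_0=2f_*\otimes\psi$ and $F_0=(1-\vartheta)\gamma_0$. Then $E[\epsilon|x]=E[\eta|x]=0$. On the support of $\pi_0$, we have $E[\epsilon Z|x]=0$. On the support of $\pi_1$,

$$
E[\epsilon Z|x]=2\psi^2-2\vartheta-4(1-\vartheta)\psi^2=-\frac{2(\psi^2-\kappa)}{1-2\kappa}.
$$

Thus $E[\epsilon]=E[\epsilon Z]=0$. As $Z$ takes two values, $E[\epsilon|Z]=0$. If $\psi^2$ is constant on the support of $\pi_1$, the same argument applies conditionally on $x$.

In both models, $|\epsilon|\le2$, $|\eta|\le2$ and $E\eta^2\ge1/2$, which verifies the remaining conditions. ∎

We apply this lemma to interlacing quadrature rules. For an integer $k\ge1$, put

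$$
\omega_r=\frac{\pi r}{2k},\qquad x_r=\frac{1+\cos\omega_r}{2},\qquad0\le r<4k,
$$

$$
\pi_0=\frac1{2k}\sum_{r\ \mathrm{odd}}\delta_{x_r},
\qquad
\pi_1=\frac1{2k}\sum_{r\ \mathrm{even}}\delta_{x_r}, \tag{S.7}
$$

where $\delta_x$ is a point mass. Each set of angles is equally spaced on the circle, so it integrates trigonometric polynomials of degree below $2k$ exactly. Hence $\pi_0$, $\pi_1$ and $\nu$ have the same moments below order $2k$. Moreover, $\phi_k=0$ on the support of $\pi_0$, and $|\phi_k|=1$ on that of $\pi_1$.

*Case 1.* We first interpolate $\phi_k$ at $x_0,\ldots,x_{2k}$ by a function in $\mathcal G$. Write $u=x-1/2$ and $u_r=x_r-1/2$. Expanding the Gaussian kernel shows that $\|e^{-u^2/2}u^l\|_{\mathcal G}\le\sqrt{l!}$. Thus, for $r\le2k$,

$$
\Big\|e^{-u^2/2}\prod_{l<r}(u-u_l)\Big\|_{\mathcal G}\le(3/2)^r(2k)^{r/2}.
$$

The function $g(u)=e^{u^2/2}\phi_k(u+1/2)$ is bounded by $C^kk^{k/2}$ on the circle $|u|=\sqrt k+1/2$. The contour formula for divided differences gives

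$$
|g[u_0,\ldots,u_r]|\le2C^kk^{(k-r)/2}.
$$

Multiplying the Newton interpolant of $g$ by $e^{-u^2/2}$ produces $\psi_0\in\mathcal G$ with $\psi_0(x_r)=\phi_k(x_r)$. The last two displays and $k^k\le e^kk!$ give $\|\psi_0\|_{\mathcal G}^2\le C^kk!$.

Now take $k=q+1$ and $\psi=c\psi_0/\|\psi_0\|_{\mathcal G}$. Since $2k>m$, Lemmas 3 and 4 give identical observation laws. Their coefficients differ by at least $\kappa\gtrsim c^k/k!$.

*Case 2.* Take $\psi=c\rho^{-k}\phi_k$, so that $\kappa\asymp\rho^{-2k}$. The choice $k=q+1$ gives $\mathcal R\gtrsim\rho^{-m}$. This proves the assertion for $\rho>2$, and the exponent when $u(\alpha)=1$.

Otherwise, choose $k$ with $2k/m\to u'\in(u(\alpha),1)$, and put $\beta=2me^{-mh(2k/m)/2}$. Since $\alpha h(u')>1$, we have $nm\beta^2\to0$ and $m\beta\to0$. For every $i$,

$$
Q_\nu(i)=4^{-m}\binom{2i}{i}\binom{2m-2i}{m-i}\ge\frac1{2m}.
$$

By Lemma 3, $Q_{\pi_1}(i)\ge1/(4m)$ for large $n$, and $\mathrm{TV}(Q_{\pi_0},Q_{\pi_1})\le\beta$. By (S.6), the chi-square divergence for one population is $O(m\beta^2)=o(1/n)$. The total variation distance between the full samples therefore tends to zero. Thus $\mathcal R\ge n^{-\alpha u'\log\rho+o(1)}$, and we let $u'\downarrow u(\alpha)$.

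*Case 3.* If $m>n$, the term $n^{-1/2}$ dominates, so assume $m\le n$. Let $k$ be the smallest even integer not below $\min\{m,(2m\log(8mn))^{1/2}\}$. Then $k^2\asymp m\min(m,\log n)$.

Multiply the $r$th weight in (S.7) by the Fejér kernel

$$
\frac1k\Big|\sum_{l<k}e^{\mathrm il(\omega_r-\pi/2)}\Big|^2.
$$

This kernel has degree $k-1$ and mean one. The resulting $\pi_0,\pi_1$ are therefore probability measures with equal moments up to order $k$. Lemma 3 and $h(u)\ge u^2$ give $\mathrm{TV}(Q_{\pi_0},Q_{\pi_1})\le1/(4n)$.

The measure $\pi_1$ puts mass at least $1/2$ at $x_k=1/2$. Every support point of $\pi_0$ is at distance at least $1/(2k)$ from that point. Take

$$
\psi(x)=ck^{1/2-s}\chi(2k(x-1/2)),
$$

where $\chi$ is smooth, is supported in $[-1,1]$, and has $\chi(0)=1$. By scaling, $\|\psi\|_{\mathcal G}\lesssim c$, and $\kappa\gtrsim k^{1-2s}$. By (S.6), the full samples are within total variation distance $1/8$. Hence $\mathcal R\gtrsim k^{1-2s}$. ∎

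### S5. Remaining proofs

*Proof of Corollary 1.* The function $\alpha u(\alpha)$ is continuous and strictly increasing. It equals $\alpha$ for $\alpha\le1/(2\log2)$, and equals $u(\alpha)/h(u(\alpha))$ afterwards. Solving $\alpha u(\alpha)\log\rho=1/2$ gives the two analytic thresholds. Part (b) follows from Theorem 2, Stirling's formula and the monotonicity of $\mathcal R$ in $m$.

For (a), use the choices of $k$ in S3. In Case 2, first discard draws so that $m/m^*$ converges to a finite number above one, and use (S.5). In all cases, $V\to0$ and $\delta_k^2=o(n^{-1/2})$. Let $M\to\infty$ slowly enough that $\lambda=o(n^{-1/2})$. Theorem 1 and the central limit theorem give the normal limit.

To estimate the covariance, obtain $\hat\gamma_l$ from (2.2) with response $Z_l$ and no linear part. Form residuals $\hat\epsilon_i$ and $\hat\eta_i$ by evaluating the fits at the empirical distribution functions. Let $\hat U_i$ be the feature vector of the empirical curve. Since $|\phi_j'|\le2j^2$,

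$$
E\|\hat U_i-U_i\|^2\le\sum_jw_j^2\min(4,j^4/m)\to0.
$$

Define $\hat\zeta_i$ by $v^\top\hat\zeta_i=v^\top W_i-\langle\hat H_v,\hat U_i\rangle$. On the event of S2, (S.3) and $T_n\preceq\frac98T_\lambda$ show that the differences $\hat\zeta_i-\zeta_i$ are uniformly bounded, with empirical mean square $o_p(1)$. Their empirical fourth moment is then also $o_p(1)$.

The vector $\hat\eta_i$ is the lower block of $\hat\zeta_i$, and $\hat\epsilon_i=\hat v^\top\hat\zeta_i$ with $\hat v\to(1,0)$ in probability. By Hölder's inequality and the law of large numbers, $n^{-1}\sum\hat\eta_i\hat\eta_i^\top$ and $n^{-1}\sum\hat\epsilon_i^2\hat\eta_i\hat\eta_i^\top$ are consistent for $\Sigma_1$ and $\Sigma_2$. ∎

*Proof of Proposition 1.* Let $X=X_x$, with $x$ uniform on $[0,1]$. Put $g(x)=ce^{-(x-2)^2/2}$, which belongs to $\mathcal G$ and has derivative bounded away from zero. Let $Y=g(x)+\epsilon$ and $Z=g(x)+\eta$, with independent symmetric signs $\epsilon,\eta$. Then $\theta_0=0$.

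In vector notation, let $\Pi$ project onto vectors that are constant within each value of the count $S_i$. Its rank is at most $m+1$. The ridge smoother is a nonnegative definite contraction whose range lies in that of $\Pi$. Thus

$$
\tilde\theta=\frac{Z^\top(I-\Pi+A)Y}{Z^\top(I-\Pi+A)Z}
$$

for some $0\preceq A\preceq\Pi$. The denominator is at most $Cn$. By polarization, whatever the value of $\lambda$,

$$
Z^\top AY\ge-\tfrac14\|\Pi(\eta-\epsilon)\|^2=-O_p(m).
$$

Also, $Z^\top(I-\Pi)Y=\|(I-\Pi)g(x)\|^2+O_p(\sqrt n)$. Within-group sums of squares are weighted sums of squared pairwise differences, so

$$
\|(I-\Pi)g(x)\|^2\gtrsim\|(I-\Pi)x\|^2=\|e\|^2-\|\Pi e\|^2,
$$

where $e_i=x_i-E[x_i|S_i]$. Here $Ee_i^2=1/\{6(m+2)\}$ and $E\|\Pi e\|^2\le m+1$. The numerator is therefore at least $cn/m-O_p(\sqrt n+m)$, which proves the claim. ∎

*Proof of Proposition 2.* Take $k=m+1$ and construct one unbiased feature $\tilde U_i$ from all $m$ draws. Lemma 2 with $q=m$ shows that its total variance is bounded. Let $T_n'$ be the analogue of $T_n$ for the additional curves. Replace $L$ by

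$$
\frac1n\sum_i(v^\top W_i)^2-\frac2n\sum_iv^\top W_i\langle H,\tilde U_i\rangle+\langle H,T_n'H\rangle.
$$

The inequality in (S.2) then holds for some $\Delta$ with $E\Delta^2\lesssim1/n$. Steps 2 and 3 of S2 apply with $\tau=n^{-1/2}$ and give the upper bound.

For the lower bound, use $\pi_1$, $\psi$ and $P$ from Case 1 of S4, now with $k=m+1$. In a second model, let $x\sim\pi_1$ be independent of $(Y,Z)$, and give $(y,z)$ probability $(1+\kappa yz)/4$. This model has $\theta_0=\kappa$ and $F_0=\gamma_0=0$.

The additional curves have the same law in both models. The laws of $(x,Y,Z)$ differ by $\frac14(y+z)\sqrt\kappa\,\phi_k\,d\pi_1$. This measure annihilates polynomials of degree at most $m$, because $\pi_1$ agrees with $\nu$ below degree $2k$. The observation laws are therefore identical. ∎

*Proof of the polynomial assertion in Remark 2.* For $m=2d$, take $k=d+1$ and $w_j=1$ for $j\le d$. There is no truncation error and $V$ is bounded, so S2 gives the rate $n^{-1/2}$. For $m=2d-1$, apply Lemmas 3 and 4 to (S.7), with $k=d$ and $\psi=c\phi_d$. ∎

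*Proof of Remark 3.* In Cases 1 and 2, $\psi^2$ is constant on the support of $\pi_1$, so Lemma 4 gives the first assertion.

For the second, replace $X_x$ by $\bar X_x(t)=t+(x-1/2)t(1-t)$. Its density lies in $[1/2,3/2]$. Since $\bar X_x=x\bar X_1+(1-x)\bar X_0$, its sample can be generated from $S$, which cannot increase total variation distance.

Replace $f_*\otimes\psi$ by a surface that vanishes for $t\notin[1/3,2/3]$ and otherwise satisfies $F(t,\bar X_{x_r}(t))=3\psi(x_r)$. On this interval, $x\mapsto\bar X_x(t)$ is affine with slope in $[2/9,1/4]$. After this change of variable, the Newton interpolant in Case 1 and the bump in Case 3 satisfy the same norm bounds with different constants, uniformly in $t$. ∎
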